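# How well conditioned is the basis that incremental orthogonal component analysis learns from shuffled data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental orthogonal component analysis (IOCA) applies the Gram–Schmidt process to those inputs whose residual passes a threshold. We ask how large the condition number κ of the accepted, normalized vectors can be when an arbitrary dataset of N vectors in ℝᵈ arrives in random order. All results are in exact arithmetic. If the threshold is at least τ > 0, then with high probability ln κ ≤ (1+o(1)) ln²N/(4τ²), in every dimension. For a constant threshold τ < 1 and sufficiently large N and d, this bound is optimal up to an absolute constant factor, and the constant 1/4 is optimal as τ → 1. IOCA's default threshold k/d behaves differently. For N = d⁴ and large d, its worst case lies between exp(d^{2/7}) and exp(d^{2/5+o(1)}), whereas an adversarial order gives exp((1+o(1))d).

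**Keywords:** Orthogonal component; Incremental learning; Condition number; Random order; Threshold policy

## 1. Introduction

An online method that builds a basis from its own inputs must keep or discard each input without seeing the rest. The usual rule keeps an input that is far from the span of those already kept. IOCA (Zhu, Xu, Shen, & Zhao, 2017) uses this rule with a threshold that rises as the basis grows.

One purpose of that threshold is to keep the learned components numerically orthogonal. However, the classical bound on the loss of orthogonality in modified Gram–Schmidt involves the condition number κ of the processed vectors (Björck, 1967). Large residuals do not prevent κ from being exponential (Kahan, 1966).

The classical examples depend on a carefully chosen order. Zhu et al. regard IOCA as a randomized algorithm, and they shuffle the data in their experiments. This suggests a question: *do thresholding and shuffling together produce a well-conditioned basis on every dataset?*

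In this paper we show that they do not, and we measure how much they achieve.

1. A threshold bounded below by a fixed τ > 0 makes κ at most quasi-polynomial in N with high probability, for all data and all dimensions.
2. For large N and d, every threshold function allowed by Zhu et al. has datasets with κ ≥ N^{(1/4−o(1)) ln N}.
3. For a constant threshold τ < 1 and large N and d, the worst case of ln κ has order exactly τ⁻² ln²N.
4. For the default threshold, d⁴ samples and large d, the worst case of κ is a stretched exponential in d. We locate its exponent between 2/7 and 2/5, but do not determine it.

Section 2 reviews related work, and Section 3 sets up the problem. Section 4 states the theorems. Section 5 describes the main family of hard datasets, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Related work

On unit vectors and with a constant threshold, IOCA's rule is the approximate linear dependence test of Engel, Mannor, and Meir (2004). Sun, Gomez, and Schmidhuber (2012) bounded the number of vectors that this test keeps from independent samples. Honeine (2014) bounded the eigenvalues of dictionaries in terms of sparsity measures, one of which is the distance of each atom from the span of all the others. The online test controls only the distance from the earlier atoms. Our subject is the gap between these two distances.

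Offline, strong rank-revealing factorizations select columns with polynomial guarantees (Gu & Eisenstat, 1996; see also Damle, 2026). They compare candidate columns with one another, which IOCA cannot do.

Similar growth rates occur in Gaussian elimination. Wilkinson (1961) bounded the growth factor of complete pivoting by n^{(1/4+o(1)) ln n}. Shah and Urschel (2026) proved that complete and rook pivoting can have quasi-polynomial growth, and that randomized partial pivoting can have nearly exponential growth. Urschel (2026) and Spielman and Yu (2026) analyzed partial pivoting on Gaussian matrices. In our problem the vectors are arbitrary and only their order is random.

Randomly pivoted Cholesky selects vectors with probability proportional to their squared residuals. Chen, Epperly, Tropp, and Webber (2025) and Epperly (2026) bounded its approximation error. Chen et al. use the fact that the expected decrease of the residual matrix is proportional to its square. Our Lemma A.1 adapts that idea to a hard threshold.

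To our knowledge, the best previous bound for IOCA that holds on all datasets is the deterministic exponential one, even under shuffling. We recall it in Section 3.2.

## 3. The condition number of IOCA

### 3.1. Algorithm and input models

Let f : [0,1] → [0,1] be nondecreasing and positive on (0,1]. This covers constant thresholds and the strictly increasing functions of Zhu et al., whose default is f(ω) = ω. Inputs are nonzero vectors in ℝᵈ, and we write x̂ = x/‖x‖. The letters c and C denote positive absolute constants.

After t inputs, let S_t be the span of the accepted ones, k_t its dimension, and L_t the largest input norm, with L₀ = 0. IOCA accepts the next input exactly when it belongs to

$$\mathcal A_t=\{x:\ \operatorname{dist}(x,S_t)\ge f(k_t/d)\max(L_t,\|x\|)\}.\tag{1}$$

These sets decrease with t. We call dist(x̂, S_t) the *pivot* of x. An accepted input has pivot at least f(k_t/d).

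Let A be the matrix of normalized accepted inputs, and let κ = σ_max(A)/σ_min(A). A *dataset* may contain repeated vectors. A *random stream of length N* is either a dataset of size N in uniformly random order, or N independent samples from one distribution.

**Lemma 3.1.** *A shuffled dataset of size N can be coupled with ⌈N ln(N/δ)⌉ independent uniform draws from it so that the two runs give the same A with probability at least 1−δ.*

**Proof.** The first appearances in an infinite sequence of draws form a uniform permutation. A repeated input does not change L_t. It is also rejected, because it either lies in S_t or has already left the acceptance set. A union bound shows that every item appears within the stated number of draws, except with probability δ. □

We may therefore prove upper bounds for independent samples and lower bounds for shuffled datasets.

### 3.2. Leave-one-out distance

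Let γ be the smallest distance from a column of A to the span of the other columns. The row norms of the pseudoinverse of A are the reciprocals of these distances. So, if A has k columns,

$$1/\gamma\le\kappa\le k/\gamma.\tag{2}$$

**Lemma 3.2.** *Let a be an accepted unit vector, S the current span, and S′ the span of the other accepted vectors. Let v be a unit vector in S orthogonal to S′. Accepting x with pivot ρ multiplies dist(a,S′)⁻² by*

$$\frac{\operatorname{dist}(\hat x,S')^2}{\rho^2}=1+\frac{\langle\hat x,v\rangle^2}{\rho^2}.\tag{3}$$

**Proof.** Compute the area spanned by a and x̂ modulo S′ in both orders. This gives dist(a,S′)ρ = dist(x̂,S′) dist(a, S′+ℝx). □

The factor (3) is at most ρ⁻². Hence, in every order,

$$1/\gamma\le\prod_{j=1}^{k-1}f(j/d)^{-1}.$$

Equality holds if a is the first input and each later input is √(1−ρ²) v + ρe, where ρ is the current threshold and e is a unit vector orthogonal to S. The worst order thus gives 1/γ = τ^{−(k−1)} for a constant threshold τ. For the default threshold it gives d^{d−1}/(d−1)! = e^{d−O(ln d)}.

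## 4. Analysis

### 4.1. Thresholds bounded away from zero

Shuffling removes the exponential dependence on the dimension.

**Theorem 4.1.** *Let f ≥ τ > 0, N ≥ 16 and 1/N ≤ δ < 1. For every random stream of length N, with probability at least 1−δ,*

$$\ln\kappa\le\frac1{4\tau^2}\Big(\ln^2N+C\ln N\,\ln\frac{\ln N}{\delta}\Big).$$

The proof is in Appendix A. Its idea is that, after t inputs, the vectors that are still acceptable have second moment at most about (ln t)/t along every direction v of Lemma 3.2.

The next theorem shows that polynomial conditioning cannot be guaranteed. Its hypothesis holds, for some τ < 1, for every strictly increasing f.

**Theorem 4.2.** *Fix 0 < τ < 1 and ε > 0, and let N be sufficiently large. If d ≥ N and f(1/2) ≤ τ, then some dataset of at most N unit vectors, in random order, gives*

$$\ln\kappa\ge(\tfrac14-\varepsilon)\ln^2N$$

*with probability at least 0.9.*

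The proof is in Appendix B. Since a single acceptance adds at most ln(1/τ) to the logarithm of an inverse leave-one-out distance, the factor τ⁻² in Theorem 4.1 may look wasteful. It is necessary.

**Theorem 4.3.** *There are absolute constants τ₀, c, C > 0 with the following property. Let 0 < τ ≤ τ₀, N ≥ τ^{−C} and d ≥ √N, and suppose that f(k/d) ≤ τ for k ≤ √N. Then some dataset of at most N unit vectors, in random order, gives*

$$\ln\kappa\ge c\,\tau^{-2}\ln^2N$$

*with probability at least 0.9.*

We derive this theorem in Section 5. Together, the three theorems determine the worst case.

**Corollary 4.1.** *Fix f, continuous at 0, with f(0) = τ > 0 and f(1/2) < 1. For all sufficiently large N and all d ≥ N, the supremum of the median of ln κ over shuffled datasets of size at most N lies between cτ⁻² ln²N and Cτ⁻² ln²N.*

The upper bound is Theorem 4.1. For the lower bound, apply Theorem 4.3 with 2τ if 2τ ≤ τ₀, and Theorem 4.2 otherwise.

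### 4.2. The default threshold

The default threshold starts at zero, and this changes the answer.

**Theorem 4.4.** *Let f(ω) = ω.*

*(a) For every random stream of length N ≥ 16, we have ln κ ≤ Cd^{2/5} ln²(Nd) with probability at least 1−5/N.*

*(b) For all sufficiently large d, some dataset of at most d⁴ unit vectors, in random order, gives ln κ ≥ d^{2/7} with probability at least 0.9.*

Part (a) is proved in Appendix C and part (b) in Section 5. Thus, for N = d⁴ and any fixed τ ∈ (0,1), replacing ω by τ+(1−τ)ω lowers the worst case from stretched exponential to quasi-polynomial.

## 5. Synthetic datasets

### 5.1. A chain of random linear systems

The dataset consists of m stages. Each stage is a random linear system, and each accepted core vector removes one of its unknowns. The time at which a stage runs short of unknowns is sharply concentrated. So the stages reach this point in a prescribed order, despite the shuffling. Neighboring stages share a few unknowns. These keep the pivots large while forcing solutions to double from one stage to the next.

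Fix Q = 1000, λ = 32√Q and c₀ = 1/(24λQ). Given integers h ≥ 8 and m, n ≥ 1, put

$$q=h\lceil\ln(400mn)\rceil,\quad r=Qq,\quad b=2Qr,\quad \Delta=2Qb,\quad D=h\Delta.$$

Assume n ≥ 4D, and let R = ln(n/D).

Take mutually orthogonal spaces U₀, C₁, U₁, …, C_m, U_m. Here U₀ is spanned by a unit vector a, each other U_j has dimension b, and each C_j has dimension n. The total dimension is at most 2mn. Write u_j and c_j for the components of a vector v in U_j and C_j, and define

$$H_j=U_{j-1}\oplus C_j\oplus U_j,\qquad T_jv=\lambda u_{j-1}+c_j+u_j .$$

Stage j contains two kinds of vectors. All random choices are independent.

- Its D *background vectors* are T_jβ/‖T_jβ‖, where β runs through an orthonormal basis of a uniformly random D-dimensional subspace B_j of H_j.
- Its n *core vectors* form a uniformly random orthonormal basis of C_j.

The vector a is one more background vector, and belongs to no stage. Each core vector of stage j is repeated M_j times, where

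$$M_m=\lceil hR\rceil,\qquad M_j=\big\lceil(1+8/(hR))M_{j+1}\big\rceil .$$

Each background vector is repeated 100(mD+1)mnM₁ times. Since M₁ ≤ 2hR e^{9m/(hR)}, the size of the dataset is at most

$$26(mn)^3M_1\le(mn)^4e^{9m/(hR)}.\tag{4}$$

**Proposition 5.1.** *Suppose that d ≥ 2mn and f(k/d) ≤ c₀/√h for k ≤ 2mn. Then some realization of this dataset, in random order, gives κ ≥ 2^m with probability at least 0.9.*

The proof is in Appendix D.

### 5.2. Choice of parameters

**Proof of Theorem 4.3.** Take τ₀ = c₀/3 and

$$h=\lfloor(c_0/\tau)^2\rfloor,\qquad n=\lfloor N^{1/16}\rfloor,\qquad m=\lfloor h\ln^2N/600\rfloor .$$

If C is large enough, then N ≥ τ^{−C} implies 1 ≤ m ≤ n, D ≤ √n ≤ n/4, R ≥ (ln N)/33 and 2mn ≤ √N. Both factors on the right of (4) are then at most √N. Proposition 5.1 gives ln κ ≥ m ln 2 ≥ cτ⁻² ln²N. □

**Proof of Theorem 4.4(b).** Take

$$h=\lfloor d^{2/7}/\ln d\rfloor,\qquad n=\lceil d^{4/7}\rceil,\qquad m=\lceil2d^{2/7}\rceil .$$

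Then D = O(n/ln d), so R → ∞. The relevant thresholds are at most 2mn/d = O(d^{−1/7}) = o(h^{−1/2}). The size (4) is at most d^{24/7+o(1)} ≤ d⁴, and 2^m ≥ exp(d^{2/7}). □

## 6. Conclusion

On shuffled data, a constant threshold τ < 1 gives a worst-case condition number of exp(Θ(τ⁻² ln²N)) when N and d are large. The default threshold of IOCA permits stretched exponential growth on polynomially many samples, and any fixed positive floor rules this out.

These conclusions are asymptotic, and the constants in Section 5 are very large. They concern the exact condition number of the accepted vectors, and do not analyze a floating-point run. The exponent in Theorem 4.4 remains open, as does the leading constant in Corollary 4.1 for a fixed τ.

## Appendix A. Proof of Theorem 4.1

Let the inputs be independent with law μ, and let ℱ_t be the σ-field of the first t of them. Put

$$\Sigma_t=\int_{\mathcal A_t}\hat x\hat x^\top d\mu(x).$$

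These matrices have trace at most 1 and decrease in the positive semidefinite order.

**Lemma A.1.** *Fix a set I of times. Let P_t project onto the orthogonal complement of the inputs accepted at times in I∩[1,t], and put G_t = P_tΣ_tP_t. For every θ > 0,*

$$\mathbb E(\|G_t\|-\theta)_+\le e^{-\theta|I\cap[1,t]|}.$$

**Proof.** We may assume θ ≤ 1. Let φ(s) = (s−θ)₊. The function tr φ is monotone. For a projection P and G ⪰ 0, Jensen's inequality in an eigenbasis of PGP on the range of P gives tr φ(PGP) ≤ tr Pφ(G). Since G_{t+1} ⪯ P_{t+1}G_tP_{t+1}, we obtain

$$\operatorname{tr}\varphi(G_{t+1})\le\operatorname{tr}\varphi(G_t)-\operatorname{tr}\big[(P_t-P_{t+1})\varphi(G_t)\big].$$

Suppose that t+1 ∈ I. If x_{t+1} is accepted, put z = P_t x̂_{t+1}. Then P_t−P_{t+1} = zzᵀ/‖z‖² ⪰ zzᵀ. Hence 𝔼[P_t−P_{t+1} | ℱ_t] ⪰ G_t.

Also tr G_tφ(G_t) ≥ θ tr φ(G_t). So 𝔼 tr φ(G_t) is multiplied by at most 1−θ at each time in I, and it never increases. It starts at no more than 1. □

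The direction v in Lemma 3.2 depends on which input is left out. We handle all choices at once by leaving out a residue class of times.

Let K = ⌈ln N⌉. Apply Lemma A.1 to the K sets I_j = {t : t ≢ j mod K}, and let h_t ≤ 1 be the largest of the K norms ‖G_t‖. For t ≥ K we have |I_j∩[1,t]| ≥ t(1−2/K). Therefore

$$\theta_t=\frac{\ln(tK^2/\delta)}{t(1-2/K)}\qquad\text{gives}\qquad\mathbb E(h_t-\theta_t)_+\le\frac{\delta}{tK}.$$

These expectations sum to at most δ over K ≤ t < N. By Markov's inequality, with probability at least 1−δ/2,

$$H:=\sum_{t<N}h_t\le K+2+\sum_{K\le t<N}\theta_t\le\tfrac12\ln^2N+C\ln N\ln\frac{\ln N}\delta.\tag{A.1}$$

This estimate does not use the assumption f ≥ τ.

Now fix a time s. If x_s is rejected, let Y_t = 0 for t ≥ s. Otherwise, let Y_t be the inverse squared distance from x̂_s to the span of the other inputs accepted by time t. Then Y_s ≤ τ⁻².

The vector v of Lemma 3.2 is orthogonal to all inputs accepted at times in I_j∩[1,t], where j ≡ s mod K. So vᵀΣ_tv ≤ h_t, and (3) yields

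$$\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t(1+h_t/\tau^2)\le Y_te^{h_t/\tau^2}.\tag{A.2}$$

Hence 𝔼[Y_N e^{−H/τ²}] ≤ τ⁻². Sum over s and apply Markov's inequality again. With probability at least 1−δ/2,

$$\gamma^{-2}\le\frac{2N}{\delta\tau^2}\,e^{H/\tau^2}.$$

Together with (2) and (A.1), this proves the bound for independent inputs and every δ ∈ (0,1).

For a shuffled dataset, use Lemma 3.1 and split δ in half. Since δ ≥ 1/N, this changes ln N by only O(ln ln N). □

## Appendix B. Proof of Theorem 4.2

Fix a small η > 0, and put θ = 1−η and α = 1/τ−1. Let m = ⌊(1−3η) ln N / ln(1/θ)⌋. For 1 ≤ j ≤ m define

$$n_j=\lceil N^\eta\theta^{-j}\rceil,\quad M_j=\lceil N^{1-2\eta}\theta^j\rceil,\quad \nu_j=\frac{n_j^\eta}{2\ln^2N},\quad\lambda_{j+1}=\sqrt{\alpha\nu_j}.$$

Take orthonormal vectors e_{j,i}, for i ≤ n_j, and let s_j = Σ_i e_{j,i}. Layer j consists of the vectors

$$y_{1,i}=e_{1,i},\qquad y_{j,i}=e_{j,i}-\frac{\lambda_j}{n_j}s_{j-1}\quad(j\ge2).$$

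Their squared norms are at most 1+α. The dataset contains M_j copies of each normalized y_{j,i}. Its size is O(mN^{1−η}) = o(N), so all thresholds that occur are at most τ.

**Arrival times.** Generate the order by sorting independent Exp(1) labels. A given vector of layer j then first appears at an exponential time of rate M_j.

Put t_j = ln(n_j ln²N)/M_j. Layer j is incomplete at time t_j with probability at most 1/ln²N. Since M_{j+1}/M_j ≤ θ+N^{−η}, the number of vectors of layer j+1 unseen at t_j is binomial with mean at least 2ν_j for large N.

By Chernoff's inequality and a union bound, the following holds for all j with probability 1−o(1): layer j is complete at t_j and, if j < m, at least ν_j vectors of layer j+1 are still unseen.

**Acceptance.** On this event, let J index those unseen vectors, and set

$$v=e_{j,i}+\lambda_{j+1}\Big(\frac{s_{j+1}}{n_{j+1}}-\frac1{|J|}\sum_{l\in J}e_{j+1,l}\Big).$$

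For j = m, take v = e_{m,i}. The vector v is orthogonal to every y except y_{j,i} and those indexed by J. Moreover ⟨y_{j,i},v⟩ = 1 and ‖v‖² ≤ 1+α. So the first copy of y_{j,i} has pivot at least 1/(1+α) = τ. All the distinct vectors are therefore accepted.

**Conditioning.** Put Λ₁ = 1, Λ_j = λ₂⋯λ_j and w = Σ_j Λ_j s_j/n_j. Then w lies in the range of A and is orthogonal to every layer except the first. We have ‖Aᵀw‖ ≤ 1 and ‖w‖ ≥ Λ_m/√n_m. Consequently,

$$\ln\kappa\ge\frac\eta2\sum_{j<m}\ln n_j-o(\ln^2N)\ge\Big(\frac{\eta(1-3\eta)^2}{4\ln(1/\theta)}-o(1)\Big)\ln^2N.$$

The coefficient tends to 1/4 as η → 0. □

## Appendix C. Proof of Theorem 4.4(a)

Consider independent inputs, and keep the notation of Appendix A. Let k₀ = ⌈d^{4/5}⌉. Call the first k₀ acceptances *early* and the rest *late*. All accepted pivots are at least 1/d, so Y_s ≤ d². It remains to bound the product of the factors (3).

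**Late factors.** Inequality (A.2) holds for their product, with τ = k₀/d. Take δ = 1/N in Appendix A. Except with probability 1/N, the logarithm of this product is O(d^{2/5} ln²N) for every s.

**Early factors.** Fix s with x_s accepted, and let t ≥ s. Let P_t now project onto the orthogonal complement of the accepted inputs other than x_s. Put ℓ = 1+2 ln d and p_t = μ(𝒜_t). Define

$$u_t(x)=\frac{P_t\hat x}{\|P_t\hat x\|},\qquad \Psi_t=\int_{\mathcal A_t}\big(1+\ln(d^2\|P_t\hat x\|^2)\big)\,d\mu(x).$$

Then p_t ≤ Ψ_t ≤ ℓp_t. Let g_t ≤ 1 be the Frobenius norm of the second moment matrix of u_t(x) under μ(· | 𝒜_t), with g_t = 0 if p_t = 0.

Condition on ℱ_t and on the acceptance of x′ = x_{t+1}. Two facts follow.

First, the factor (3) equals 1/(1−ξ_t), where ξ_t = ⟨u_t(x′),v⟩² has mean at most g_t. The factor is at most d². Since −ln(1−ξ) ≤ ξ(1−ln(1−ξ)), its logarithm is at most ℓξ_t.

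Second, the contribution of each x ∈ 𝒜_t to Ψ_t falls by at least ⟨u_t(x),u_t(x′)⟩². This includes the case where x leaves the acceptance set, since its contribution was at least 1. So the conditional mean of Ψ_{t+1} is at most Ψ_t−p_tg_t² ≤ Ψ_t e^{−g_t²/ℓ}.

A rejection cannot increase Ψ_t. Let Σ′ denote summation over those i with s ≤ i < t for which x_{i+1} is accepted. Using e^ξ ≤ 1+2ξ on [0,1], we see that

$$\Psi_t\exp\Big(\sum\nolimits' g_i^2/\ell\Big)\qquad\text{and}\qquad\exp\Big(\sum\nolimits'(\xi_i-2g_i)\Big)$$

are nonnegative supermartingales. By the maximal inequality, they stay below ℓN² and N² respectively for all s and t, except with probability 2/N.

Except with probability 1/N, no acceptance occurs while p_t < N⁻². Evaluating the first supermartingale just before the last acceptance then gives Σ′g_i² ≤ 1+ℓ ln(ℓN⁴) for the whole run. By the second supermartingale and Cauchy–Schwarz, the logarithm of the product of the early factors is at most

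$$\ell\Big(2\sqrt{k_0\big(1+\ell\ln(\ell N^4)\big)}+2\ln N\Big)=O\big(d^{2/5}\ln^2(Nd)\big).$$

Now (2) gives the claim with failure probability 4/N. Lemma 3.1, with δ = 1/N, covers shuffled datasets. □

## Appendix D. Proof of Proposition 5.1

We use a standard fact about random subspaces. Here P_F denotes the orthogonal projection onto F.

**Lemma D.1.** *Let E and F be subspaces of a ν-dimensional Euclidean space, one fixed and the other uniformly random. Suppose that dim E ≤ q′ and dim F = p ≥ Qq′, where q′ ≥ 1. With probability at least 1−e^{−q′},*

$$\frac p{2\nu}\|x\|^2\le\|P_Fx\|^2\le\frac{2p}\nu\|x\|^2\qquad\text{for all }x\in E.$$

**Proof.** By invariance, take F to be spanned by the first p coordinates and E to be the range of a standard Gaussian matrix. For l ≤ p, all singular values of a p×l standard Gaussian matrix lie within √l+t of √p, except with probability 2e^{−t²/2} (Davidson & Szarek, 2001). Apply this with t = 3√q′ to the whole matrix and to its first p rows, and use 4√q′ ≤ √p/7. □

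We bound the probability jointly over the dataset and its order. Averaging then gives a fixed dataset.

Lemma D.1 will be applied at most m(n+3) times, always with q′ ≥ q. The probability that some application fails is at most 0.01, and we assume that none does. Repeated copies are ignored, as in Lemma 3.1.

### D.1. Arrival times

Generate the order by sorting independent Exp(1) labels. The core vectors have total rate at most mnM₁. So, except with probability 0.01, all background vectors arrive before any core vector.

In each stage, call the first n−D−Δ core vectors to arrive *preliminary* and the next 2Δ *critical*. At time (R+4/h)/M_j, the numbers of unseen core vectors in stages j and j+1 are binomial. The first has mean De^{−4/h} ≤ D−2Δ. The second has mean at least De^{2/h} ≥ D+2Δ.

By Chernoff's inequality, these numbers are at most D−Δ and at least D+Δ respectively for all j < m, except with probability 2me^{−Δ²/(3D)} ≤ 0.01. So all critical vectors of stage j arrive before any critical vector of stage j+1.

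Fix labels with these properties. Given the B_j and the past, each arriving core vector is uniform on the unit sphere of the *unseen space*. This is the orthogonal complement in C_j of the core vectors already seen.

### D.2. Background and preliminary vectors

Call the component of z ∈ H_j in U_{j−1}⊕U_j its *shared part*, and write z_C for its component in C_j. Apply Lemma D.1 to U_{j−1}⊕U_j and B_j. Since n ≥ 4D, we get ‖β_C‖² ≥ ‖β‖²/2 for all β ∈ B_j. Projecting onto C_j shows that each background vector of stage j has pivot at least 1/(√2 λ).

For a, consider a+Σ_jT_jβ_j with β_j ∈ B_j. If ‖β₁‖ ≤ 1/(2λ), its U₀ component has norm at least 1/2. Otherwise its C₁ component has norm at least 1/(3λ). So all background vectors are accepted.

When a preliminary vector g of stage j arrives, the unseen space has dimension s > D+Δ. Its intersection F with B_j^⊥ has dimension at least s−D and is orthogonal to all earlier inputs. Lemma D.1 gives ‖P_Fg‖² ≥ (s−D)/(2s) ≥ 1/(4h). So all preliminary vectors are accepted.

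Let Z_j ⊂ H_j be the orthogonal complement of B_j and the preliminary vectors of stage j. Almost surely,

$$\dim Z_j=\Delta+b+\dim U_{j-1}\in[\Delta,2\Delta].$$

Given the core vectors, Z_j is uniformly random in a space of dimension between D and 2D that contains U_{j−1}⊕U_j. By Lemma D.1, the compression of P_{Z_j} to U_{j−1}⊕U_j has its spectrum in [1/(4h), 4/h]. This has two consequences.

**(P1)** The shared part of any z ∈ Z_j has squared norm at most 4‖z‖²/h. In particular, ‖z‖² ≤ 2‖z_C‖².

**(P2)** Every x ∈ U_{j−1}⊕U_j is the shared part of some z ∈ Z_j with ‖z‖² ≤ 4h‖x‖².

### D.3. Critical vectors

Put V_j = U₀⊕C₁⊕U₁⊕⋯⊕C_j⊕U_j. Let 𝒩_j be the space of v ∈ V_j orthogonal to all vectors of stages 1,…,j accepted so far. Orthogonality to a is not required. These spaces shrink with time, and projection onto V_{j−1} maps 𝒩_j into 𝒩_{j−1}.

We prove by induction that, once the critical vectors of stage j have arrived,

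$$\dim\mathcal N_j\le r,\qquad\|v\|^2\le128Qh\|u_j\|^2,\qquad\|u_{j-1}\|\le\tfrac12\|u_j\|\qquad(v\in\mathcal N_j).\tag{D.1}$$

The induction uses only the first two statements, which hold for 𝒩₀ = U₀.

Consider the moment just before the first critical vector of stage j arrives. Let W be the projection of 𝒩_{j−1} onto U_{j−1} at this moment, so dim W ≤ r. Let ℳ consist of the z ∈ Z_j whose U_{j−1} component lies in W. By (P2),

$$\dim\mathcal M=\Delta+b+\dim W.$$

From this moment on, every v ∈ 𝒩_j has z = T_jv ∈ ℳ. By (P1), λ²‖u_{j−1}‖² ≤ 4‖z‖²/h. Since λ² = 1024Q, the induction hypothesis gives

$$\|v\|^2\le128Qh\|u_{j-1}\|^2+\|z\|^2\le2\|z\|^2\le4\|c_j\|^2.\tag{D.2}$$

In particular, both T_j and v ↦ c_j are injective on 𝒩_j.

**Acceptance continues while dim 𝒩_j > r.** Suppose that a critical vector g arrives, that all earlier vectors of its stage were accepted, and that dim 𝒩_j > r.

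Take v ∈ 𝒩_j∩a^⊥. If j < m, use (P2) to choose z′ ∈ Z_{j+1} with shared part λu_j, so that its U_{j+1} component is zero. If j = m, put z′ = 0. No critical vector of stage j+1 has arrived yet. Hence v+z′_C is orthogonal to every accepted input. By (P1), (P2) and (D.2),

$$\|v+z'_C\|^2\le4\|c_j\|^2+4h\lambda^2\|u_j\|^2\le36\lambda^2\|c_j\|^2 .$$

Let F be the projection of 𝒩_j∩a^⊥ onto C_j. We have shown that the pivot of g is at least ‖P_Fg‖/(6λ).

The space F is determined by the past and has dimension at least r. It lies in the unseen space, whose dimension is at most 2D. By Lemma D.1, the pivot is at least

$$\frac1{6\lambda}\sqrt{\frac r{4D}}=\frac{c_0}{\sqrt h}.$$

So g is accepted, and dim 𝒩_j drops by one. This dimension starts at no more than Δ+b+r, and there are 2Δ critical vectors. The first statement of (D.1) follows.

Put i₀ = Δ+b−r. Before the ith critical arrival, 𝒩_j∩(C_j⊕U_j) has dimension at least Δ+b−i+1. This exceeds r for i ≤ i₀. So the first i₀ critical vectors are all accepted.

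**Every remaining vector has a large U_j component.** By (P1), we may identify ℳ with its projection ℳ_C onto C_j. Let Φ : ℳ_C → U_j send z_C to the U_j component of z. By (P2), each u ∈ U_j has a preimage of squared norm at most 4h‖u‖². So the orthogonal complement F′ of ker Φ in ℳ_C has dimension b, and

$$\|\Phi y\|^2\ge\|P_{F'}y\|^2/(4h)\qquad(y\in\mathcal M_C).$$

Both ℳ_C and F′ are determined before the critical vectors of stage j arrive. Let E be the subspace of ℳ_C orthogonal to the first i₀ of those vectors. By rotation invariance, E is uniformly random in ℳ_C. Its dimension is r+dim W ≤ 2r. Lemma D.1 gives

$$\|P_{F'}y\|^2\ge\frac{b}{4\Delta}\|y\|^2=\frac{\|y\|^2}{8Q}\qquad(y\in E).$$

Once those i₀ vectors are accepted, every v ∈ 𝒩_j has c_j ∈ E. Hence z = T_jv satisfies

$$\|z\|^2\le2\|c_j\|^2\le64Qh\|u_j\|^2.$$

With (D.2), this proves the second statement of (D.1). With λ²‖u_{j−1}‖² ≤ 4‖z‖²/h, it proves the third. The induction is complete.

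### D.4. The condition number

At the end of the run, let v ∈ V_m be orthogonal to all accepted vectors other than a. Its projection onto each V_j lies in 𝒩_j. So (D.1) gives

$$|\langle a,v\rangle|=\|u_0\|\le2^{-m}\|u_m\|\le2^{-m}\|v\|.$$

Thus a lies within 2^{−m} of the span of the other accepted vectors, and κ ≥ 2^m by (2). The total failure probability is at most 0.03. □
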